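# Widening the Network Closes the Gap Between FedAvg and Centralized Learning at the Sharp Rate 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, clients with different data pull a shared model in different directions. Jian and Liu (2025) bounded this effect by $\mathcal O(n^{-1/2})$ for FedAvg on networks of width $n$. Their result needs a learning rate that shrinks with the number of local steps, and their bound on the training error has a positive floor. We prove that FedAvg converges linearly to exactly zero error at finite width, for every number of local steps and every locally stable learning rate. The required width does not depend on the number of local steps, and ReLU is allowed. For smooth activations, the kernel variation, the linearization error, and the gap between the final predictions of FedAvg and centralized gradient descent are all $\mathcal O(n^{-1})$, with no logarithmic factor. We also prove a matching lower bound on this gap, for every depth $L\ge3$, every non-affine smooth activation, every split among two or more clients, and all but finitely many learning rates.

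## 1. Introduction

FedAvg (McMahan et al., 2017) trains a model by alternating local gradient descent (GD) with parameter averaging. Many local steps save communication, but they let clients with different data drift apart. The resulting model can then differ from the one that centralized training would produce.

Jian and Liu (2025) asked whether width alone reduces this effect. They considered $\tau$ local steps with learning rate $\eta_0/n$. Their main theorem bounds the model divergence and the variation of the neural tangent kernel (NTK) by $\mathcal O(n^{-1/2})$. It bounds the training error after $t$ rounds by a geometric term plus $\mathcal O(n^{-1/2})$. The theorem needs $\eta_0\tau$ to be small, replaces GD by gradient flow, and discards terms of order $n^{-1}$.

We remove these restrictions and show that the lasting effect of heterogeneity on the predictions has exactly the discarded order. Our contributions are:

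- **Exact convergence with arbitrarily many local steps.** Discrete FedAvg converges linearly to zero error, at a rate arbitrarily close to its infinite-width rate. One width threshold serves all $\tau$, all stable $\eta_0$ and all partitions of the data. The model divergence is determined up to constants in every round (Theorem 1).
- **From $n^{-1/2}$ to $n^{-1}$.** For smooth activations, the NTKs vary by $\mathcal O(n^{-1})$ over the whole of training. The final federated and centralized predictions also differ by $\mathcal O(n^{-1})$, uniformly in $\tau$ (Theorems 1 and 2).
- **A matching lower bound.** Under a mild nondegeneracy condition, those predictions differ by at least $c/n$ with probability as close to one as desired (Theorem 3).

## 2. Related Work

**Data Heterogeneity.** General analyses of FedAvg control client drift through small learning rates and bounds on gradients or their dissimilarity (Li et al., 2020; Karimireddy et al., 2020). More is known for convex problems with a common minimizer, where Zhang and Li (2019) allow arbitrarily many local steps. Su et al. (2021) derived the exact FedAvg recursion for a fixed kernel, and the matrix $Q$ in (2) is theirs. Zhu et al. (2024) showed that local GD recovers the centralized solution in overparameterized linear models. We treat the nonlinear network, for which Theorem 3 shows that exact recovery fails.

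**Overparameterized FL.** Huang et al. (2021) proved linear convergence for two-layer ReLU networks, with a local learning rate inversely proportional to $\tau$. Deng et al. (2022) treated deep ReLU networks. Song et al. (2023) obtained linear convergence with a single layer as wide as the sample size. These works concern the training loss. They give explicit widths in terms of the sample size, which we do not try to improve. The closest work is Jian and Liu (2025), whose comparison with centralized learning holds at infinite width and to first order in $\eta_0\tau$.

**Finite-Width Corrections.** Wide networks stay close to their linearization (Jacot et al., 2018; Chizat et al., 2019). The usual error bound is $n^{-1/2}$, up to logarithms (Lee et al., 2019; Liu et al., 2020; Plenk et al., 2026). Dyer and Gur-Ari (2020) predicted that the NTK varies at order $n^{-1}$. Huang and Yau (2020) proved this for centralized gradient flow, with logarithmic and time-dependent factors and a linear independence condition on the inputs. Both works use a cancellation in odd-order kernels, as we do. Roberts et al. (2022) found by a formal expansion that the trained predictor depends on the algorithm at order $n^{-1}$. We know of no earlier proof of either bound at this order for FedAvg.

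## 3. Notations and Problem Formulation

A fixed dataset $\mathcal D$ of $m$ samples has inputs $\mathcal X\subset\mathbb R^{n_0}$ and labels $\mathcal Y$ in $\mathbb R^k$. It is partitioned among $M$ clients. Client $i$ holds $m_i\ge1$ samples and has weight $p_i=m_i/m$. We also fix a finite set $\mathcal X'$ of test inputs. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

The network has depth $L\ge2$, and all hidden layers have width $n$:
$$h^1=W_1x+b_1,\qquad h^l=W_l\,\sigma(h^{l-1})+b_l,\qquad f(x,\theta)=h^L .$$
As in Lee et al. (2019), the initial parameters $\theta^0$ are independent centered Gaussians. Weights have variance $\sigma_W^2$ divided by the fan-in, and biases have variance $\sigma_b^2$, where $\sigma_W,\sigma_b>0$.

Let $g(\theta)=f(\mathcal X,\theta)-\mathrm{vec}(\mathcal Y)\in\mathbb R^{km}$ be the error. Let $J(\theta)$ be the matrix whose columns are the gradients of its entries, and let $P_i$ select the entries belonging to client $i$. With the mean squared loss and learning rate $\eta_0/n$, round $t$ of FedAvg starts from $\theta_i^{t,0}=\theta^t$ and computes
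$$\theta_i^{t,r+1}=\theta_i^{t,r}-\frac{\alpha_i}{n}J(\theta_i^{t,r})P_i^TP_i\,g(\theta_i^{t,r})\quad(0\le r<\tau),\qquad \theta^{t+1}=\sum_{i=1}^Mp_i\theta_i^{t,\tau},\tag{1}$$
where $\alpha_i=\eta_0/m_i$. An *iterate* is any $\theta^t$ or $\theta_i^{t,r}$. Centralized GD is the case $M=\tau=1$. All runs start from the same $\theta^0$.

Following Jian and Liu, the *model divergence* is $\sum_ip_i\|\Delta\theta_i^{t+1}\|$, where $\Delta\theta_i^{t+1}=\theta_i^{t,\tau}-\theta^{t+1}$.

## 4. Convergence Analysis

The NTK is $\Theta(\theta)=\frac1nJ(\theta)^TJ(\theta)$. Its initial value $\Theta^0$ converges to a deterministic matrix $\Theta$ as $n\to\infty$ (Lemma 2).

**Assumption 1.** The smallest eigenvalue $\lambda_m$ of $\Theta$ is positive.

**Assumption 2.** The activation $\sigma$ is Lipschitz, and continuously differentiable outside a finite set. On that set, backpropagation may use any fixed values for $\sigma'$.

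**Assumption 3.** For a fixed $\nu\in(0,1]$, we have $0<\alpha_i\|P_i\Theta P_i^T\|\le2-\nu$ for all $i$.

**Assumption 4** (used only where stated)**.** $\sigma\in C^4$, and its derivatives of orders one to four are bounded.

Assumption 2 includes ReLU. Assumption 4 includes tanh, sigmoid, softplus and GELU. Assumption 3 is the stability condition for a single local step, and does not involve $\tau$. It implies the same condition for centralized GD, because $\|\Theta\|\le\sum_i\|P_i\Theta P_i^T\|$.

For a symmetric matrix $K$, define
$$Q(K)=\frac{\eta_0}{m}\sum_{i=1}^MP_i^T\sum_{r=0}^{\tau-1}\big(I-\alpha_iP_iKP_i^T\big)^rP_i.\tag{2}$$
Also set
$$\mu=1-\big\|I-\Theta^{1/2}Q(\Theta)\Theta^{1/2}\big\|,\qquad s=\min\{1,\eta_0\tau\}.$$
In Theorems 1 and 2, the constants $c,C,N$ may depend on the data, the test set, $L,\sigma,\sigma_W,\sigma_b,\nu$ and the stated tolerances. **They do not depend on $n,t,\tau,\eta_0,M$ or the partition.**

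**Theorem 1.** *Under Assumptions 1 and 2, for any $\delta_0,\delta_1\in(0,1)$ there are $c,C,N>0$ such that the following holds for every $n\ge N$, with probability at least $1-\delta_0$. Simultaneously for all partitions, all $\tau\ge1$ and all $\eta_0$ satisfying Assumption 3, we have $\mu\ge cs$, the sequence $\theta^t$ converges to a limit $\theta^\infty$, and for every $t$ and every iterate $\theta$,*
$$\|g(\theta^t)\|\le\sqrt{\|\Theta\|/\lambda_m}\;q^t\,\|g(\theta^0)\|,\qquad q=1-(1-\delta_1)\mu,\tag{3}$$
$$\frac{cs\,\|g(\theta^t)\|}{\sqrt n}\le\sum_{i=1}^Mp_i\|\Delta\theta_i^{t+1}\|\le\frac{Cs\,\|g(\theta^t)\|}{\sqrt n}\qquad(M\ge2),\tag{4}$$
$$\|\theta-\theta^0\|\le Cn^{-1/2},\tag{5}$$
$$\|\Theta(\theta)-\Theta^0\|_F\le\begin{cases}\delta_1&\text{in general,}\\ Cn^{-1/2}&\text{if }\sigma'\text{ is Lipschitz,}\\ Cn^{-1}&\text{under Assumption 4.}\end{cases}\tag{6}$$

The full proof is in Appendix B.

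**Proof Sketch.**

[**Step 1**] A client's own error decays geometrically within a round. Its local path therefore has length $\mathcal O(s\|g(\theta^t)\|/\sqrt n)$, however large $\tau$ is.

[**Step 2**] A kernel perturbation of size $\varepsilon$ changes the outcome of a round by $\mathcal O(\varepsilon s\|g(\theta^t)\|)$. The linear round contracts by $\mu\ge cs$, which absorbs this change. This gives (3) to (5).

[**Step 3**] The displacement $\theta-\theta^0$ stays very close to the span of the initial gradients. Along that span, the first derivative of the NTK changes sign when the output layer does, so its mean is zero. The Gaussian Poincaré inequality bounds its variance by $\mathcal O(n^{-2})$. Together with bounds on higher derivatives, this gives the last case of (6).

**Remark 1 (No error floor and no restriction on $\tau$).** The contraction factor of Jian and Liu is
$$q_{\rm JL}=1-\frac{\eta_0\tau\lambda_m}{3m}+\frac{\eta_0^2\tau^2C_J^4}{2}e^{\eta_0\tau C_J^2},$$
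where $C_J^2\ge\|\Theta\|$ is their Jacobian constant. It is below one only if $\eta_0\tau<2\lambda_m/(3mC_J^4)$. In that range our proof gives $\|g(\theta^t)\|\le q_{\rm JL}^t\|g(\theta^0)\|$, which is their bound without its additive term.

Outside that range, (3) continues to hold. For example, let $\Lambda=\max_i\|P_i\Theta P_i^T\|/m_i$ and suppose $\eta_0\Lambda\le1$. Then $\mu$ is nondecreasing in $\tau$, and
$$\mu\ge\frac{\lambda_m}{m}\cdot\frac{\eta_0\tau}{1+\eta_0\tau\Lambda}.\tag{7}$$
Appendix B.4 proves these claims.

**Remark 2 (Model divergence).** By (4), the divergence decays geometrically in $t$, and its factor $n^{-1/2}$ cannot be improved. That factor reflects only the scale of the parameters. The local and averaged *outputs* differ by order $s\|g(\theta^t)\|$ at every large width (Appendix B.2).

**Remark 3 (Local NTKs).** The local NTK of Jian and Liu is $\Theta(\theta_i^{t,r})P_i^TP_i$, so its variation also obeys (6).

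## 5. Generalization Performance

We now compare predictions on test inputs. Let $J(x,\theta)=\nabla_\theta f(x,\theta)$, and define
$$f^{\rm lin}(x,\theta)=f(x,\theta^0)+J(x,\theta^0)^T(\theta-\theta^0),\qquad\Theta^0(x)=\tfrac1nJ(x,\theta^0)^TJ(\theta^0).$$

**Theorem 2.** *Under Assumptions 1 and 4, for any $\delta_0>0$ there are $C,N$ such that the following holds for every $n\ge N$, with probability at least $1-\delta_0$. For all runs satisfying Assumption 3, all $x\in\mathcal X\cup\mathcal X'$, all $t$ and all iterates $\theta$,*
$$\|f(x,\theta)-f^{\rm lin}(x,\theta)\|\le C/n,\tag{8}$$
$$\Big\|f(x,\theta^t)-f(x,\theta^0)+\Theta^0(x)(\Theta^0)^{-1}\Big[I-\big(I-\Theta^0Q(\Theta^0)\big)^t\Big]g(\theta^0)\Big\|\le C/n.\tag{9}$$
*For iterates $\theta,\theta'$ of any two such runs,*
$$\|f(x,\theta)-f(x,\theta')\|\le C\|g(\theta)-g(\theta')\|+C/n.\tag{10}$$
*In particular, if $\theta_{\rm cen}^\infty$ is the limit of centralized GD, then $\|f(x,\theta^\infty)-f(x,\theta^\infty_{\rm cen})\|\le C/n$.*

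The proof is in Appendix C.

**Remark 4 (Different paths, nearly the same predictor).** The matrices $I-\Theta Q(\Theta)$ and $(I-\eta_0\Theta/m)^\tau$ agree to first order in $\eta_0\tau$. This is the equivalence found by Jian and Liu. In general the two matrices differ, so the trajectories differ even at infinite width. By (10), the difference in predictions disappears along with the training error, up to $\mathcal O(n^{-1})$.

The next theorem shows that the remaining $n^{-1}$ is really present. Let $\Gamma(x,x')$ be the limiting NTK of the scalar-output network of depth $L-1$.

**Theorem 3.** *Let Assumptions 1 and 4 hold, with $k=1$, $L\ge3$ and $\sigma$ not affine. Let $x\notin\mathcal X$ satisfy $\Gamma(x,x')\ne0$ for at least one $x'\in\mathcal X$. Fix any labels, any partition with $M\ge2$, and any $\tau\ge2$. Then all but finitely many $\eta_0$ satisfying Assumption 3 have the following property. For each $\delta_0>0$ there are $c,C,N>0$ such that for every $n\ge N$,*
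$$\Pr\Big(\frac cn\le\big|f(x,\theta^\infty)-f(x,\theta^\infty_{\rm cen})\big|\le\frac Cn\Big)\ge1-\delta_0.$$
*Both algorithms use the same $\eta_0$. Here $c$ and $N$ may depend on every fixed quantity.*

The proof is in Appendix D.

**Remark 5 (The hypotheses).** If $M=1$ or $\tau=1$, the two algorithms have the same limit. The condition on $x$ is mild. We have $\Gamma=\Gamma^{L-1}$ in the standard recursion
$$\Gamma^1=0,\qquad\Gamma^{l+1}=\mathbb E[\sigma(h)\sigma(h')]+\sigma_W^2\,\Gamma^l\,\mathbb E[\sigma'(h)\sigma'(h')],$$
where $(h,h')$ are the limiting layer-$l$ preactivations of the two inputs (Jacot et al., 2018; Lee et al., 2019). The condition therefore holds for every $x$ with sigmoid or softplus. With any non-affine activation satisfying Assumption 4, it holds near every training input.

## 6. Conclusion and Future Directions

On wide networks, FedAvg fits the data exactly for any number of local steps. For smooth activations, splitting the data among clients changes the final prediction by order $1/n$, and this order is sharp.

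The results are theoretical and concern full-batch training in the lazy regime, with fixed data and depth. We have not tracked how the width threshold grows with the sample size. Finding that dependence, the sharp rate for ReLU, and the effect of stochastic gradients are natural next problems.

## Appendix A. Essential Lemmas

We write $X\prec a_n$ if $\Pr(|X|>n^\varepsilon a_n)\to0$ for every fixed $\varepsilon>0$. The symbols $O_P$ and $o_P$ have their usual meanings. A bound stated on a set refers to the supremum over that set.

**Coordinates.** Let $\vartheta$ collect $W_1$, the biases, and $\Omega_l=\sqrt nW_l$ for $l\ge2$. The entries of $\vartheta^0$ are independent Gaussians whose variances do not depend on $n$. Put $u=\sqrt n(\theta-\theta^0)$. Then $\vartheta=\vartheta^0+Bu$, where $B$ is diagonal, with entries $1$ on the blocks $\Omega_l$ and $n^{-1/2}$ elsewhere.

Indices $a,b,d$ denote pairs consisting of a training or test input and an output coordinate. Write $f_a(\vartheta)$ for that output, and set
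$$F_a(u)=f_a(\vartheta^0+Bu),\quad G_a=\nabla F_a(0),\quad H_a=\nabla^2F_a(0),\quad T_{abd}=G_b^TH_aG_d.$$
Also put $v_a=BG_a=B^2\nabla f_a(\vartheta^0)$. The matrix $G(u)=J(\theta)/\sqrt n$ has columns $\nabla F_a(u)$ for the training indices $a$, and $\Theta(\theta)=G(u)^TG(u)$.

For a given index, let $\phi^l=\sigma(h^l)$ and let $\gamma^{L-1}$ be the relevant row of $\Omega_L$. Define $\beta^l=\sigma'(h^l)\odot\gamma^l$ and $\gamma^{l-1}=W_l^T\beta^l$. The nonconstant blocks of $\nabla f_a$ are
$$\frac{\beta^1x^T}{\sqrt n}\ \ (W_1),\qquad\frac{\beta^l}{\sqrt n}\ \ (b_l,\ l<L),\qquad\frac{\beta^l(\phi^{l-1})^T}{n}\ \ (\Omega_l,\ 1<l<L),\qquad\frac{\phi^{L-1}}{\sqrt n}\ \ (\text{row of }\Omega_L).\tag{11}$$

Under Assumption 2,
$$F_a(u')-F_a(u)=\int_0^1\big\langle\nabla F_a(u+\lambda(u'-u)),\,u'-u\big\rangle\,d\lambda.\tag{12}$$
This remains true when $\sigma$ has kinks. Each preactivation is Lipschitz in $\lambda$, so its derivative vanishes almost everywhere on the set where it equals a kink. The chain rule therefore holds for almost every $\lambda$.

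### A.1. Estimates at initialization

A *program vector* is built by a fixed finite sequence of operations from the columns of $W_1^0$, the rows of $\Omega_L^0$ and the initial hidden biases. Each operation is either multiplication by $W_l^0$ or $(W_l^0)^T$ with $1<l<L$, or a fixed polynomially bounded map applied coordinatewise to earlier vectors.

**Lemma 1 (Limits of program vectors).**

(i) *The coordinate average of a program vector converges almost surely to a deterministic limit. Averages of polynomially bounded functions of $h^l$ at finitely many inputs converge to expectations under $\mathcal N(0,\Sigma^l)$, where*
$$\Sigma^1(x,x')=\sigma_W^2\langle x,x'\rangle/n_0+\sigma_b^2,\qquad\Sigma^{l+1}(x,x')=\sigma_W^2\,\mathbb E_{h\sim\mathcal N(0,\Sigma^l)}[\sigma(h_x)\sigma(h_{x'})]+\sigma_b^2.$$

(ii) *If the coordinatewise maps are $C^1$ with polynomially bounded gradients, the convergence also holds in every $L^p$, $p<\infty$.*

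Part (i) is Theorem 2.10 of Yang (2020), applied to our network. Applying it to high powers gives $\|y\|_\infty\prec1$ for every program vector $y$. Convergence in $L^p$ for smooth programs is due to Golikov and Yang (2022). We give a short proof of the version needed here.

*Proof of (ii).* Call a random variable *moderate* if its $L^p$ norm is $\mathcal O(n^\varepsilon)$ for all $p$ and $\varepsilon>0$. We use the Gaussian Poincaré inequality $\|X-\mathbb EX\|_{L^p}\le C_p\big\|\|\nabla X\|\big\|_{L^p}$ (Pisier, 1986), and the fact that $\|W_l^0\|$ has bounded moments for $l\ge2$.

We show by induction that $\|y\|_\infty$ and $\|Dy\|$ are moderate, where $Dy$ is the Jacobian of $y$ with respect to $\vartheta^0$. This is immediate for the initial vectors and is preserved by coordinatewise maps.

Suppose $y=Wy'$, where $W$ is a weight matrix or its transpose. Then $\|Dy\|\le\|y'\|/\sqrt n+\|W\|\|Dy'\|$ is moderate. Applying one permutation to all hidden layers shows that the coordinates of $y$ are exchangeable. Hence $\mathbb Ey_j^2=\mathbb E\|y\|^2/n=\mathcal O(n^\varepsilon)$. By Poincaré, $y_j$ is moderate. Then $\|y\|_\infty$ is moderate, because $\mathbb E\|y\|_\infty^p\le n\,\mathbb E|y_1|^p$ for every $p$.

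Finally, the average $\bar y$ satisfies $\|\nabla\bar y\|\le\|Dy\|/\sqrt n$, so $\bar y-\mathbb E\bar y\to0$ in $L^p$. Part (i) then forces $\mathbb E\bar y$ to converge to the almost sure limit. ∎

A *tame scalar* is a fixed polynomial in $n^{-1/2}$ and averages of program vectors. A *tame vector* is a finite linear combination of program vectors with tame coefficients. A direction in $\vartheta$-space is *regular* if, with $y,y'$ denoting tame vectors:

- each block $\Omega_l$ with $1<l<L$ is a finite sum of matrices $yy'^T/n$;
- each column of $W_1$, row of $\Omega_L$ and hidden bias has the form $y/\sqrt n$;
- the entries of $b_L$ are tame scalars.

Multiplication by $B$ preserves regularity. The inner product of two regular directions is a tame scalar.

**Lemma 2 (Derivatives at initialization).** *Each $\langle G_a,G_b\rangle$ is a tame scalar, and hence has a deterministic limit. If $\sigma\in C^1$, then $\sqrt n\,\partial_{v_a}h^l(\vartheta^0)$ is tame for $l<L$. Under Assumption 4, the quantities*
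$$n\langle H_aG_b,H_{a'}G_{b'}\rangle\quad\text{and}\quad nD^3F_a(0)[G_b,G_{a'},G_{b'}]\tag{13}$$
*are tame scalars, and $\mathbb E\,T_{abd}^2\le Cn^{-2}$.*

*Proof.* By (11), $\nabla f_a(\vartheta^0)$, $G_a$ and $v_a$ are regular. This proves the first claim.

Hold a regular direction $v$ fixed. The operator $\sqrt n\,\partial_v$ sends a hidden matrix $W_l$ to a sum of matrices $yy'^T/n$. Such a matrix and its transpose preserve tame vectors. The same operator sends columns of $W_1$, rows of $\Omega_L$ and hidden biases to tame vectors. By the product and chain rules, applying one such operator to $h^l$ gives a tame vector. Under Assumption 4, applying one or two of them to $h^l$, $\phi^l$ or $\beta^l$ also gives a tame vector. By (11), for regular $v,v'$,
$$\sqrt n\,\nabla^2f_a\,v\quad\text{and}\quad n\,D^3f_a[v,v',\cdot\,]\quad\text{are regular at }\vartheta^0.\tag{14}$$
This proves the claim about (13).

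Now regard $T_{abd}=D^2f_a[B^2\nabla f_b,B^2\nabla f_d]$ as a function of $\vartheta^0$. Its gradient is
$$\nabla T_{abd}=D^3f_a[v_b,v_d,\cdot\,]+\nabla^2f_b\,B^2\,\nabla^2f_a\,v_d+\nabla^2f_d\,B^2\,\nabla^2f_a\,v_b.$$
By (14), $n\nabla T_{abd}$ is regular. It involves derivatives of $\sigma$ only up to order three, so Lemma 1(ii) gives $\mathbb E\|\nabla T_{abd}\|^2\le Cn^{-2}$.

Negating $(\Omega_L,b_L)$ is an orthogonal map. It commutes with $B$, preserves the law of $\vartheta^0$, and negates every $f_a$. Since $T_{abd}$ is trilinear in $(f_a,f_b,f_d)$, it is negated too. Thus $\mathbb ET_{abd}=0$, and the Poincaré inequality gives the bound on $\mathbb ET_{abd}^2$. ∎

### A.2. Estimates near initialization

Fix $R>0$ and define the tube
$$\mathcal T_R=\{G(0)z+e:\ \|z\|\le R,\ \|e\|\le n^{-2/5}\}.$$
With probability tending to one, it lies in a ball of fixed radius. A subscript $0$ denotes a value at initialization.

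**Lemma 3 (Stability of the Jacobian).** *Under Assumption 2, $\|\nabla F_a(u)-G_a\|=o_P(1)$ on the ball $\|u\|\le R$. If $\sigma'$ is Lipschitz, then on this ball*
$$\|\nabla F_a(u)-G_a\|\prec n^{-1/2},\qquad\|\gamma^l\|_\infty\prec1,\qquad\|\partial_{v_b}h^l\|_\infty\prec n^{-1/2}\quad(l<L),\tag{15}$$
*and $\|\nabla F_a(u)-G_a\|=O_P(n^{-1/2})$ on $\mathcal T_R$.*

*Proof.* With probability tending to one, $\|W_l^0\|\le C$ for $l\ge2$, $\|v_b\|\le C$, and $\|\phi_0^l\|,\|\gamma_0^l\|\le C\sqrt n$. On the ball, $\|W_l-W_l^0\|\le R/\sqrt n$ for $l\ge2$. Forward induction shows that each $h^l$ is $C$-Lipschitz in $u$ there.

Set $E_l=\|(\sigma'(h^l)-\sigma'(h_0^l))\odot\gamma_0^l\|$. Then $\|\gamma^{L-1}-\gamma_0^{L-1}\|\le R$, and
$$\|\beta^l-\beta_0^l\|\le C\|\gamma^l-\gamma_0^l\|+E_l,\qquad\|\gamma^{l-1}-\gamma_0^{l-1}\|\le C\|\beta^l-\beta_0^l\|+C.$$
Backward induction and (11) give
$$\sqrt n\,\|\nabla F_a(u)-G_a\|+\max_l\|\gamma^l-\gamma_0^l\|\le C\Big(1+\sum_lE_l\Big).\tag{16}$$

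Let $\mathrm{osc}_\rho(h)=\sup_{|h'-h|\le\rho}|\sigma'(h')-\sigma'(h)|$. At most $C/\rho^2$ coordinates of $h^l$ move by more than $\rho$. By Cauchy–Schwarz,
$$\frac{E_l^4}{n^2}\le\Big(\frac1n\sum_j(\gamma^l_{0,j})^4\Big)\Big(\frac1n\sum_j\mathrm{osc}_\rho(h^l_{0,j})^4+\frac{C}{n\rho^2}\Big).$$
By Lemma 1, the first factor converges, and the second tends to $\mathbb E\,\mathrm{osc}_\rho(Z)^4$ for a nondegenerate Gaussian $Z$. This expectation tends to zero with $\rho$, because $\sigma'$ is bounded and almost everywhere continuous. Hence $E_l=o_P(\sqrt n)$, which proves the first claim.

Now let $\sigma'$ be Lipschitz. Then $E_l\le C\|\gamma_0^l\|_\infty\prec1$, so (16) gives the first two bounds in (15).

Take $v=v_b$, and write $v_{[l]}$ for its $\Omega_l$ block. The vector $\partial_vh^1$ is constant, and
$$\partial_vh^l=W_l\big(\sigma'(h^{l-1})\odot\partial_vh^{l-1}\big)+n^{-1/2}v_{[l]}\phi^{l-1}+\text{const}.$$
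Subtracting the value at initialization gives
$$\|\partial_vh^l-\partial_vh_0^l\|\le C\|\partial_vh^{l-1}-\partial_vh_0^{l-1}\|+C\|\partial_vh_0^{l-1}\|_\infty+Cn^{-1/2}.$$
Lemma 2 gives $\|\partial_vh_0^l\|_\infty\prec n^{-1/2}$. Therefore $\|\partial_vh^l-\partial_vh_0^l\|\prec n^{-1/2}$, and the third bound in (15) follows.

Integrating this estimate, and using that $h^l$ is Lipschitz, we obtain on $\mathcal T_R$
$$\Big\|h^l-h_0^l-\sum_bz_b\,\partial_{v_b}h_0^l\Big\|\prec n^{-2/5}.$$
Thus $E_l\le C\sum_b\|\gamma_0^l\odot\partial_{v_b}h_0^l\|+o_P(1)$. The square of each norm on the right is a tame scalar. So $E_l=O_P(1)$, and (16) proves the last claim. ∎

The $r=2$ case of the next lemma is the Hessian estimate of Liu et al. (2020), in our parameterization.

**Lemma 4 (Higher derivatives).** *Under Assumption 4, uniformly over $\|u\|\le R$ and unit vectors $w$,*
$$\|D^rF_a(u)\|\prec n^{-1/2}\quad(r=2,3),$$
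$$|D^3F_a(u)[G_b,G_{b'},w]|\prec n^{-1},\qquad|D^4F_a(u)[G_{b_1},\dots,G_{b_4}]|\prec n^{-3/2}.$$

*Proof.* Let $I$ be a list of at most four directions in $\vartheta$-space. Each either has norm at most one or is one of the $v_b$, in which case we call it *special*. Write $\partial_I$ for the mixed derivative. For $|I|\ge2$ we have $\partial_Ih^1=0$ and
$$\partial_Ih^l=W_l\,\partial_I\phi^{l-1}+n^{-1/2}\sum_{w\in I}w_{[l]}\,\partial_{I\setminus w}\phi^{l-1},$$
$$\partial_I\phi^l=\sigma'(h^l)\odot\partial_Ih^l+\rho_I^l,\qquad\rho_I^l=\sum_\pi\sigma^{(|\pi|)}(h^l)\odot\bigodot_{A\in\pi}\partial_Ah^l.$$
The last sum runs over partitions of $I$ into at least two blocks.

Let $N_I=\max_{l<L}(\|\partial_Ih^l\|+\|\partial_I\phi^l\|)$. When the recursion is unrolled, $\rho_I^l$ contributes $n^{-1/2}\langle\gamma^l,\rho_I^l\rangle$ to $\partial_If_a$. Using $\|\gamma^l\|_\infty\prec1$, we get
$$N_I\prec\max_l\|\rho_I^l\|+n^{-1/2}\max_{w\in I}N_{I\setminus w},\qquad|\partial_If_a|\prec n^{-1/2}\Big(\max_l\|\rho_I^l\|_1+\max_{w\in I}N_{I\setminus w}\Big).\tag{17}$$

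Singletons have $N_I\prec1$. A special singleton also has $\|\partial_Ih^l\|_\infty\prec n^{-1/2}$, by (15). We now apply $\|y\odot y'\|\le\|y\odot y'\|_1\le\|y\|\|y'\|$ and $\|y\odot y'\|_p\le\|y\|_\infty\|y'\|_p$ in the following cases.

1. For every $I$ with $|I|\ge2$, induction gives $\|\rho_I^l\|_1\prec1$ and $N_I\prec1$.
2. For a pair containing a special direction, $\|\rho_I^l\|\prec n^{-1/2}$. Hence $N_I\prec n^{-1/2}$.
3. For three special directions, the partitions of types $1+2$ and $1+1+1$ give $\|\rho_I^l\|\prec n^{-1}$. Hence $N_I\prec n^{-1}$.
4. For a triple with two special directions, every pair in it falls under case 2. Both partition types then give $\|\rho_I^l\|_1\prec n^{-1/2}$.
5. For four special directions, each of the types $1+3$, $2+2$, $1+1+2$ and $1+1+1+1$ gives $\|\rho_I^l\|_1\prec n^{-1}$.

The three claims follow from the second bound in (17), using case 1, cases 2 and 4, and cases 3 and 5, respectively. ∎

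**Lemma 5 (Expansions on the tube).** *Let Assumption 4 hold. Uniformly for $u=v+e$ with $v=G(0)z$, $\|z\|\le R$ and $\|e\|\le n^{-2/5}$,*
$$\nabla F_a(u)=G_a+H_av+o_P(n^{-1/2}),\tag{18}$$
$$\langle G_d,\nabla F_a(u)-G_a\rangle=G_d^TH_a(v+e)+\tfrac12D^3F_a(0)[G_d,v,v]+o_P(n^{-1}),\tag{19}$$
$$F_d(u)-F_d(0)=\langle G_d,u\rangle+\tfrac12v^TH_dv+v^TH_de+\tfrac16D^3F_d(0)[v,v,v]+o_P(n^{-1}).\tag{20}$$
*For $u,u'$ in the convex set $\mathcal U_R=\{G(0)z+e:\|z\|\le R,\ \|e\|\le R/\sqrt n\}$, we have uniformly*
$$\langle\nabla F_d(u'),\nabla F_a(u)\rangle=\langle G_d,G_a\rangle+O_P(n^{-1}).\tag{21}$$

*Proof.* Taylor expand first in $e$ around $v$, and then in $v$ around $0$. By Lemma 4, the remainder in (18) is $\prec n^{-1/2}\|e\|+n^{-1}$. The remainders in (19) and (20) are
$$\prec n^{-1/2}\|e\|^2+n^{-1}\|e\|+n^{-3/2}\le3n^{-13/10}.$$

On $\mathcal U_R$, every term in (19) is $O_P(n^{-1})$ by Lemma 2. For the term containing $e$, use $\|H_aG_d\|=O_P(n^{-1/2})$. The difference of the two inner products in (21) is the sum of two expressions of the form (19) and $\langle\nabla F_d(u')-G_d,\nabla F_a(u)-G_a\rangle$. The last term is $O_P(n^{-1})$ by (18). ∎

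### A.3. One round of FedAvg

In the coordinates $u$, the local step in (1) is
$$u_i^{t,r+1}=u_i^{t,r}+G(u_i^{t,r})\,\xi_i^{t,r},\qquad\xi_i^{t,r}=-\alpha_iP_i^TP_i\,g(\theta_i^{t,r}).$$
Write $g^t=g(\theta^t)$, $\zeta_i^t=\sum_{r<\tau}\xi_i^{t,r}$ and $\bar\zeta^t=\sum_ip_i\zeta_i^t$. The next lemma is deterministic.

**Lemma 6 (Perturbation bound uniform in $\tau$).** *Let $K$ be symmetric, with $\frac{\lambda_m}2I\preceq K\preceq2\|\Theta\|I$ and $\alpha_i\|P_iKP_i^T\|\le2-\nu/2$ for all $i$. There are $c,C,\varepsilon_0>0$, depending only on $\lambda_m,\|\Theta\|,\nu,m$, such that:*

(i) *$Q(K)\succeq csI$ and $\|I-K^{1/2}Q(K)K^{1/2}\|\le1-cs$.*

(ii) *Suppose $\|G(u)^TG(u')-K\|\le\varepsilon\le\varepsilon_0$ for all $u,u'$ in a convex set $\mathcal U$. If $r<\tau$ and $u_i^{t,0},\dots,u_i^{t,r}\in\mathcal U$, then*
$$\sum_{r'\le r}\|\xi_i^{t,r'}\|\le Cs\|g^t\|.\tag{22}$$
*If all local iterates of round $t$ lie in $\mathcal U$, then*
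$$\|\bar\zeta^t+Q(K)g^t\|+\|g^{t+1}-(I-KQ(K))g^t\|\le C\varepsilon s\|g^t\|.\tag{23}$$

*Proof.* Put $K_i=P_iKP_i^T$ and $c_0=\lambda_m\nu/8$. The hypotheses give $\alpha_ic_0\le\nu/2$ and $c_0\le\lambda_m/2$. Hence $\|I-\alpha_iK_i\|\le1-\alpha_ic_0$.

(i) The $i$-th block of $Q(K)$ is $p_i\chi_i(K_i)$, where $\chi_i(x)=(1-(1-\alpha_ix)^\tau)/x$. Since $\alpha_i\ge\eta_0/m$, on the spectrum of $K_i$ we have
$$cs\le1-e^{-\alpha_ic_0\tau}\le x\chi_i(x)\le2-\nu/2.$$
The lower bound gives $Q(K)\succeq csI$, after adjusting $c$.

With $A_i=P_iK^{1/2}$, we can write $K^{1/2}Q(K)K^{1/2}=\sum_ip_iA_i^T\chi_i(A_iA_i^T)A_i$. This is a convex combination of matrices whose nonzero eigenvalues are the numbers $x\chi_i(x)$. Its spectrum therefore lies in $[cs,2-\nu/2]$, which proves (i).

(ii) Let $\varepsilon_0=c_0/2$, $\rho=1-\alpha_ic_0/2$ and $g_i^r=P_ig(\theta_i^{t,r})$. By (12),
$$g_i^{r+1}=(I-\alpha_iK_i-\alpha_iE^r)\,g_i^r\qquad\text{with }\|E^r\|\le\varepsilon.$$
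Each of these matrices has norm at most $\rho$. Multiplying and telescoping gives
$$\|g_i^r\|\le\rho^r\|g^t\|,\qquad\|g_i^r-(I-\alpha_iK_i)^rg_i^0\|\le\varepsilon\alpha_i\,r\rho^{r-1}\|g^t\|.$$
Moreover,
$$\alpha_i\sum_{r<\tau}\rho^r\le\min\{\alpha_i\tau,2/c_0\}\le Cs,\qquad\alpha_i^2\sum_{r<\tau}r\rho^{r-1}\le\min\{\alpha_i\tau,2/c_0\}^2\le Cs.$$
These estimates prove (22) and bound the first term of (23).

Finally, $u^{t+1}\in\mathcal U$ by convexity, and $u^{t+1}-u^t=\sum_ip_i\sum_rG(u_i^{t,r})\xi_i^{t,r}$. Applying (12) to this segment and using (22) gives $\|g^{t+1}-g^t-K\bar\zeta^t\|\le C\varepsilon s\|g^t\|$. This completes (23). ∎

## Appendix B. Proof of Theorem 1

For a quantity $X$ attached to each local step, define its *history sum* at the iterate $(t,i,r)$ by
$$\mathsf S[X]=\sum_{t'<t}\sum_jp_j\sum_{r'<\tau}X_j^{t',r'}+\sum_{r'<r}X_i^{t,r'}.$$
Quantities inside $\mathsf S[\cdot]$ are evaluated at the start of the step being summed. Every iterate satisfies
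$$u=\mathsf S[G(u)\xi]=G(0)z+e,\qquad z=\mathsf S[\xi],\qquad e=\mathsf S[(G(u)-G(0))\xi].\tag{24}$$
The events used below concern only the initialized network on a ball or a tube. They therefore serve all partitions, all $\tau$ and all admissible $\eta_0$ at once.

### B.1. Convergence and lazy training

Given the hidden layers, $f(\mathcal X,\theta^0)$ is Gaussian with variances $O_P(1)$. Choose $R_0$ so that $\|g^0\|\le R_0$ with probability at least $1-\delta_0/2$.

Fix a radius $R$ and a small $\varepsilon\le\varepsilon_0$. By Lemmas 2 and 3, with probability tending to one, Lemma 6(ii) applies with $K=\Theta$ on the ball of radius $R$.

In the norm $\|g\|_*=\|\Theta^{-1/2}g\|$, the matrix $I-\Theta Q(\Theta)$ has norm $1-\mu$, and $\mu\ge cs$ by Lemma 6(i). For a round that stays in the ball, (23) gives
$$\|g^{t+1}\|_*\le(1-\mu+C\varepsilon s)\|g^t\|_*\le q\|g^t\|_*,$$
provided $C\varepsilon\le c\delta_1$.

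Consider an iterate all of whose predecessors lie in the ball. By (22) and $1-q\ge(1-\delta_1)cs$,
$$\mathsf S[\|\xi\|]\le C\sum_{t\ge0}s\,q^tR_0\le C_1R_0,\tag{25}$$
where $C_1$ does not depend on $R$. Also $\|G(u)\|^2\le\|\Theta\|+\varepsilon_0$ on the ball. Choose $R=(\|\Theta\|+\varepsilon_0)^{1/2}C_1R_0$. Then (24) places this iterate in the ball as well.

By induction, all iterates stay in the ball. This proves (3) and (5). The increments $\|u^{t+1}-u^t\|\le Cs\|g^t\|$ are summable, so $\theta^t$ converges.

### B.2. Bounding the model divergence

The upper bound in (4) follows from (22) and $\|G(u)\|\le C$. For the lower bound, the kernel hypothesis and (22) give
$$G(0)^T(u_i^{t,\tau}-u^{t+1})=\Theta(\zeta_i^t-\bar\zeta^t)+\mathcal O(\varepsilon s\|g^t\|).\tag{26}$$
The vectors $\zeta_i^t$ have disjoint supports, and $1-p_i\ge1/m$ when $M\ge2$. By (23) and Lemma 6(i),
$$\sum_ip_i\|\zeta_i^t-\bar\zeta^t\|\ge\sum_ip_i(1-p_i)\|\zeta_i^t\|\ge\frac{\|\bar\zeta^t\|}{m}\ge\frac{(c-C\varepsilon)s}{m}\|g^t\|.$$
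For small $\varepsilon$, this and (26) prove the lower bound.

By (12), equation (26) also holds with $g(\theta_i^{t,\tau})-g(\theta^{t+1})$ on its left side. This proves the statement about outputs in Remark 2.

### B.3. Bounding the variation of the NTKs

The first case of (6) follows from Lemma 3.

Suppose $\sigma'$ is Lipschitz. By (15), (24) and (25), we have $\|z\|\le C_1R_0$ and $\|e\|\prec n^{-1/2}$. All iterates therefore lie in $\mathcal T_{C_1R_0}$. The last claim of Lemma 3 now gives $\|G(u)-G(0)\|\le C/\sqrt n$ at every iterate, outside an event of arbitrarily small probability. This proves the second case.

Inserting that bound in (24) gives $\|e\|\le C/\sqrt n$. So all iterates lie in $\mathcal U_{R'}$ for a constant $R'$. Under Assumption 4, (21) proves the third case. Choosing the constants so that the finitely many additional failure probabilities total at most $\delta_0/2$ completes the proof. ∎

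### B.4. The claims in Remark 1

If $\eta_0\Lambda\le1$, then $x\chi_i(x)\le1$ on the relevant spectra. Hence $\mu=\lambda_{\min}(\Theta^{1/2}Q(\Theta)\Theta^{1/2})$. Each $\chi_i(x)$ is nondecreasing in $\tau$, and so is $\mu$. The inequality $(1-y)^\tau\le(1+\tau y)^{-1}$ on $[0,1]$ gives $\chi_i(x)\ge\alpha_i\tau/(1+\alpha_i\tau x)$, which proves (7).

If $q_{\rm JL}<1$, then $\eta_0\tau\|\Theta\|<1$. From (2), $\|Q(\Theta)-\frac{\eta_0\tau}mI\|\le\frac12\eta_0^2\tau^2\|\Theta\|$. Hence (23) gives
$$\|g^{t+1}\|\le\Big(1-\frac{\eta_0\tau\lambda_m}m+\frac{\eta_0^2\tau^2\|\Theta\|^2}2+C\varepsilon\eta_0\tau\Big)\|g^t\|\le q_{\rm JL}\|g^t\|,$$
once $C\varepsilon\le2\lambda_m/(3m)$.

## Appendix C. Proof of Theorem 2

By Appendix B.3, all iterates lie in the convex set $\mathcal U_{R'}$, which contains $0$. We work on the event where (21) holds there with error $C/n$.

Insert $u=\mathsf S[G(u)\xi]$ into $\langle G_d,u\rangle$, and into (12) on the segment from $0$ to $u$. By (21) and (25), both $\langle G_d,u\rangle$ and $F_d(u)-F_d(0)$ equal $G_d^TG(0)z+\mathcal O(n^{-1})$. This proves (8). It also gives
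$$g(\theta)-g^0=\Theta^0z+\mathcal O(n^{-1}),\qquad f(x,\theta)-f(x,\theta^0)=\Theta^0(x)z+\mathcal O(n^{-1}).\tag{27}$$
Eliminating $z$, we obtain
$$f(x,\theta)=f(x,\theta^0)+\Theta^0(x)(\Theta^0)^{-1}\big(g(\theta)-g^0\big)+\mathcal O(n^{-1}).\tag{28}$$
Subtracting (28) for two runs proves (10).

With probability tending to one, $\|\Theta^0-\Theta\|\le\lambda_m\nu/4$. Lemma 6 then applies with $K=\Theta^0$, $\mathcal U=\mathcal U_{R'}$ and $\varepsilon=C/n$. By part (i), the powers of $A=I-\Theta^0Q(\Theta^0)$ are uniformly bounded. Summing (23) gives
$$\|g^t-A^tg^0\|\le\frac Cn\sum_{t'\ge0}s\|g^{t'}\|\le\frac{C'}n.$$
Substitution in (28) proves (9). ∎

## Appendix D. Proof of Theorem 3

The upper bound is part of Theorem 2. For the lower bound, we show that $n$ times the gap is asymptotically a polynomial in the output weights, and that this polynomial is rarely small.

The index $*$ denotes the test input $x$. Indices $a,b$ range over training inputs, while $d$ also takes the value $*$. Fix a training index $o$ with $\Gamma_{o*}\ne0$.

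### D.1. The leading term of the gap

At each iterate, let $S=\mathsf S[\xi z^T]$. By (18), (24) and (25), uniformly over iterates,
$$e=\sum_{a,b}S_{ab}H_aG_b+o_P(n^{-1/2}).$$
Expand $\langle G_d,e\rangle$ using (24) and (19), and insert the result in (20). In the remaining terms containing $e$, use the last display and $\|H_aG_d\|=O_P(n^{-1/2})$. This gives
$$F_d(u)-F_d(0)=G_d^TG(0)z+\sum_{a,b}S_{ab}T_{abd}+\frac12\sum_{a,b}z_az_bT_{dab}+\frac{\Xi_d}n+o_P(n^{-1}).\tag{29}$$
Here $\Xi_d$ is a linear combination of the entries of
$$\mathsf S[\xi\otimes S],\qquad\mathsf S[\xi\otimes z\otimes z],\qquad z\otimes S,\qquad z^{\otimes3}.$$
Its coefficients are numerical multiples of the scalars (13), which have deterministic limits.

Let $t\to\infty$, and let $\Delta$ denote the FedAvg value minus the centralized value. For a training index $d$, the left side of (29) equals $-g_d^0$ in both runs. By (27), $\Delta z=O_P(n^{-1})$, so the terms $z_az_bT_{dab}$ cancel up to $O_P(n^{-2})$. Solve the training equations for $\Delta z$ and substitute in the equation for $d=*$. We obtain
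$$n\,\Delta F_*=\sum_d\kappa_d\Big(\sum_{a,b}\Delta S_{ab}\,nT_{abd}+\Delta\Xi_d\Big)+o_P(1),$$
where $\kappa_*=1$ and $(\kappa_a)_a$ is the deterministic limit of $-\Theta^0(x)(\Theta^0)^{-1}$.

Define the *linear run* of either algorithm by using the error $g^0+\Theta z$ in place of $g(\theta)$ in the definition of $\xi$. Its steps are deterministic linear functions of $g^0$. By (27) and induction, each fixed step of the true run differs from the corresponding linear step by $o_P(1)$. In both runs, the steps in round $t$ are bounded by $Cq^t\|g^0\|$. The history sums above therefore also differ by $o_P(1)$.

It follows that $n\Delta F_*=X_n+o_P(1)$, where
$$X_n=\sum_{a,b,d}\kappa_d\,\mathcal A_{ab}(g^0)\,nT_{abd}+\mathcal P(g^0).\tag{30}$$
Here $\mathcal P$ is a deterministic cubic form. The matrix $\mathcal A(g^0)$ is the value of $\Delta S$ for the linear runs, and its entries are deterministic quadratic forms.

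### D.2. Local steps make $\mathcal A_{oo}$ nonzero

Let client $i$ own sample $o$. Only this client changes the coordinate $z_o$. In the linear FedAvg run, write $\xi^{t,r}$ and $\zeta^t$ for the $o$-th coordinates of $\xi_i^{t,r}$ and $\zeta_i^t$. Then $z_o^{t+1}=z_o^t+p_i\zeta^t$, and round $t$ adds to $S_{oo}$ the amount
$$p_i\Big(z_o^t\zeta^t+\tfrac12(\zeta^t)^2-\tfrac12\sum_r(\xi^{t,r})^2\Big).$$
Telescoping gives
$$2S_{oo}=(z_o^\infty)^2+\sum_t\Big[p_i(1-p_i)(\zeta^t)^2-p_i\sum_r(\xi^{t,r})^2\Big].\tag{31}$$
The centralized run satisfies the same identity with $p_i=\tau=1$. Both linear runs have $z^\infty=-\Theta^{-1}g^0$, so the first term cancels in the difference.

Evaluate the quadratic form $\mathcal A_{oo}$ at the $o$-th unit vector $g$, and let $\eta_0\to0$ with $\tau$ fixed. Then
$$\xi^{t,r}=-\frac{\eta_0}{p_im}g_o^t+\mathcal O(\eta_0^2\|g^t\|),\qquad g^{t+1}=\Big(I-\frac{\eta_0\tau}m\Theta+\mathcal O(\eta_0^2)\Big)g^t.$$
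Since $\|g^t\|\le C(1-c\eta_0)^t$, dominated convergence gives
$$\eta_0\tau\sum_t(g_o^t)^2\to\mathcal I:=\int_0^\infty\big(e^{-\lambda\Theta/m}g\big)_o^2\,d\lambda>0.$$
Up to $o(\eta_0)$, the sum in (31) equals $\eta_0\mathcal I\,[(1-p_i)\tau-1]/(p_im^2)$ for FedAvg and $-\eta_0\mathcal I/m^2$ for centralized GD. Therefore
$$2\mathcal A_{oo}(g)=\frac{(\tau-1)(1-p_i)\,\mathcal I}{p_im^2}\,\eta_0+o(\eta_0).$$
The coefficient is positive because $\tau\ge2$ and $M\ge2$.

Next, $\mathcal A_{oo}(g)$ is a rational function of $\eta_0$ on the admissible interval. Indeed, each summand in (31) is a quadratic form in $g^t=A^tg$, where $A=I-\Theta Q(\Theta)$. Both $A$ and the coefficients of this form are polynomial in $\eta_0$. By Lemma 6(i), $\sum_t(A\otimes A)^t=(I-A\otimes A)^{-1}$.

A nonzero rational function has finitely many zeros. We exclude these values of $\eta_0$, so that **$\mathcal A_{oo}$ is a nonzero quadratic form.**

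### D.3. Nondegeneracy of the activation

We first check that $\Sigma^l\succ0$ on $\mathcal X\cup\{x\}$ for $l\ge2$. This is a standard fact (see Carvalho et al., 2024), and we include the argument.

The $m+1$ inputs are distinct, by Assumption 1 and $x\notin\mathcal X$. So the vectors $\tilde x_d=(x_d,1)$ are pairwise nonparallel. Suppose $\sum_dc_d\sigma(\langle w,\tilde x_d\rangle)=0$ for all $w$, with some $c_d\ne0$. For each $d'\ne d$, take a finite difference in a direction orthogonal to $\tilde x_{d'}$ but not to $\tilde x_d$. This shows that all $m$-th differences of $\sigma$ vanish, so $\sigma$ is a polynomial. A Lipschitz polynomial is affine, which is excluded. Hence $\Sigma^2\succ0$.

If $h$ is a nondegenerate Gaussian vector and $\sigma$ is nonconstant, then $\mathbb E[\sigma(h)\sigma(h)^T]\succ0$. This gives the claim for larger $l$.

For an $m\times m$ matrix $S$, define
$$\psi_S(h)=\sum_{a,b,d}\kappa_dS_{ab}\Gamma_{ab}\Gamma_{ad}\,\sigma''(h_a)\sigma'(h_b)\sigma'(h_d),\qquad\mathcal V(S)=\mathbb E_{h\sim\mathcal N(0,\Sigma^{L-1})}\,\psi_S(h)^2.$$
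We claim that
$$\mathcal V(S)\ge c\,S_{oo}^2.\tag{32}$$
Since $\mathcal V$ is a positive semidefinite quadratic form on a finite-dimensional space, it suffices to show that $\mathcal V(S)=0$ implies $S_{oo}=0$.

If $\mathcal V(S)=0$, then $\psi_S\equiv0$, because $\Sigma^{L-1}\succ0$. As $\sigma'$ is nonconstant, varying $h_*$ gives
$$\sum_{a,b}S_{ab}\Gamma_{ab}\Gamma_{a*}\,\sigma''(h_a)\sigma'(h_b)\equiv0.$$
Fix every coordinate except $h_o$. For some constants $A_1,A_2,A_3$, we obtain on $\mathbb R$
$$A_0\,\sigma'\sigma''+A_1\sigma''+A_2\sigma'+A_3\equiv0,\qquad A_0=S_{oo}\Gamma_{oo}\Gamma_{o*}.$$

The function $\sigma'$ is bounded. Maximizing $\sigma'(y)-\lambda y^2$ and letting $\lambda\downarrow0$ gives a sequence along which $\sigma''\to0$ and $\sigma'\to\sup\sigma'$. There is a similar sequence for the infimum. Hence $A_2\sup\sigma'+A_3=A_2\inf\sigma'+A_3=0$, and so $A_2=A_3=0$.

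It follows that $\frac12A_0(\sigma')^2+A_1\sigma'$ is constant. Since $\sigma'$ takes an interval of values, $A_0=0$. Finally, $\Gamma_{o*}\ne0$ forces $\Gamma_{oo}>0$, because $\Gamma$ is positive semidefinite. Thus $S_{oo}=0$, which proves (32).

### D.4. Anti-concentration

Let $\omega=\Omega_L^0\sim\mathcal N(0,\sigma_W^2I_n)$, and condition on all other initial parameters. Write $\|\cdot\|_\omega$ for the conditional $L^2$ norm and $\partial_j=\partial/\partial\omega_j$. For polynomials $X,Y$ in $\omega$ of degree at most five, with $X\ne0$, the following hold with constants independent of $n$:
$$\sum_j\|\partial_j^rX\|_\omega^2\le C\|X\|_\omega^2\quad(r=1,2,3),\qquad\|XY\|_\omega\le C\|X\|_\omega\|Y\|_\omega,\tag{33}$$
$$\Pr\nolimits_\omega\big(|X|\le\varepsilon\|X\|_\omega\big)\le C\varepsilon^{1/5}.\tag{34}$$
The first inequality follows by expanding in Hermite polynomials. The second follows from Gaussian hypercontractivity (Janson, 1997). The third is the inequality of Carbery and Wright (2001).

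Let $h_{ja}$ be the $j$-th preactivation of the last hidden layer at input $a$, and put $\phi_{ja}=\sigma(h_{ja})$. Then
$$f_a=n^{-1/2}\sum_j\omega_j\phi_{ja}+b_L.$$
So $g^0$ is affine in $\omega$, each $T_{abd}$ has degree at most three, and $X_n$ has degree at most five. By (34), it remains to bound $\|X_n\|_\omega$ from below.

Reading off the coefficient of $\omega_j^3$ in $T_{abd}$ gives
$$\begin{aligned}\partial_j^3T_{abd}&=6n^{-3/2}D^2\phi_{ja}\big[B^2\nabla\phi_{jb},B^2\nabla\phi_{jd}\big]\\&=6n^{-3/2}\sigma'(h_{jb})\sigma'(h_{jd})\Big(\sigma''(h_{ja})\,\Gamma^{(j)}_{ab}\Gamma^{(j)}_{ad}+\sigma'(h_{ja})\,T^{(j)}_{abd}\Big).\end{aligned}$$
Here $\Gamma^{(j)}$ and $T^{(j)}$ are the initial NTK and the tensor $T$ of the depth-$(L-1)$ network with output $h_j$. Their laws do not depend on $j$. By Lemmas 1(ii) and 2, $\Gamma^{(j)}\to\Gamma$ in $L^4$ and $T^{(j)}\to0$ in $L^2$.

Since $\sigma'$ and $\sigma''$ are bounded, Lemma 1(i) now gives, uniformly in the matrix $S$,
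$$\sum_j\Big(\sum_{a,b,d}\kappa_dS_{ab}\,n\,\partial_j^3T_{abd}\Big)^2=36\,\mathcal V(S)+o_P(1)\|S\|_F^2.\tag{35}$$
The error coefficient does not depend on $\omega$.

Apply $\partial_j^3$ to (30). Because $\partial_jg_a^0=\phi_{ja}/\sqrt n$, we have uniformly in $j$
$$\|\partial_j^r\mathcal A_{ab}(g^0)\|_\omega\prec n^{-r/2}\quad(r=1,2),\qquad\|\partial_j^3\mathcal P(g^0)\|_\omega\prec n^{-3/2}.$$
Also $\partial_j^3\mathcal A_{ab}(g^0)=0$, and $\|nT_{abd}\|_\omega=O_P(1)$ by Lemma 2. Consider the terms of $\partial_j^3X_n$ in which a derivative falls on $\mathcal A$ or $\mathcal P$. By (33), their squared norms, summed over $j$, are $\prec n^{-1}$.

The remaining terms are those in (35) with $S=\mathcal A(g^0)$. Combining (32), (33) and (35),
$$C\|X_n\|_\omega^2\ge\sum_j\|\partial_j^3X_n\|_\omega^2\ge c\,\|\mathcal A_{oo}(g^0)\|_\omega^2-o_P(1).$$

Conditionally, $g^0$ is Gaussian. Its covariance $V_n$ converges to $\sigma_W^2\mathbb E[\sigma(h)\sigma(h)^T]$ on the training inputs, which is positive definite by D.3. Write $\mathcal A_{oo}(g)=g^TUg$, where $U$ is symmetric and nonzero by D.2. Whatever the conditional mean of $g^0$,
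$$\|\mathcal A_{oo}(g^0)\|_\omega^2\ge\mathrm{Var}_\omega\big((g^0)^TUg^0\big)\ge2\lambda_{\min}(V_n)^2\|U\|_F^2.$$
Hence there is $c_1>0$ such that $\|X_n\|_\omega\ge c_1$ with probability tending to one.

By (34) and $n\Delta F_*=X_n+o_P(1)$, for every $c>0$,
$$\limsup_{n\to\infty}\Pr\Big(n\,\big|f(x,\theta^\infty)-f(x,\theta_{\rm cen}^\infty)\big|\le c\Big)\le C(2c/c_1)^{1/5}.$$
Choose $c$ so that the right side is below $\delta_0/2$, and apply Theorem 2 with tolerance $\delta_0/2$. This proves Theorem 3. ∎
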